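# ISOTROPIC HEAT KERNEL GAUSSIAN FIELDS AND THE CRITICAL POINTS OF THE SYSTOLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine the surfaces whose geometry is reproduced exactly by a Gaussian random field with heat kernel covariance (HGRF) at a small propagation time $t$. We call the field isotropic if its pullback metric is conformal to the original one, and intrinsic if the two are proportional. Among closed oriented surfaces of bounded geometry, we prove that those with an isotropic HGRF correspond one-to-one to the critical points of the systole, the length of the shortest noncontractible loop. Such surfaces exist in every genus, and there are exactly four in genus two. Only the round sphere and the square and hexagonal tori are intrinsic. In higher genus, the least possible distortion is $\exp(-(L^2+o(1))/4t)$, where $L$ is the largest available systole. No term of the short-time expansion of the pullback metric detects these effects.

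**Index Terms**— Gaussian random field, heat kernel, pullback metric, systole, heat trace

## 1. INTRODUCTION

Bayesian regression on a curved domain starts from observations

$$y_i=f(x_i)+\epsilon_i,\qquad x_i\in\mathcal M, \tag{1}$$

and a prior on $f$ that should respect the metric $g$ of $\mathcal M$. Zhang, Wang, Xiang and Nehorai [1] use the Gaussian field whose covariance is the heat kernel at time $t$. They argue that this prior is intrinsic because the covariance $G$ of $df$, its pullback metric, satisfies in dimension $d$

$$2t(4\pi t)^{d/2}\,G=g+\tfrac t3\left(\tfrac12\,\mathrm{Scal}\,g-\mathrm{Ric}\right)+O(t^2). \tag{2}$$

This expansion goes back to Bérard, Besson and Gallot [2]. It also underlies the use of diffusion maps as nearly isometric embeddings [3].

Regression, however, takes place at one positive $t$. For which geometries does the prior then favor no direction and no location? Can this be arranged by modifying the metric, a freedom suggested in [1, Remark 4]? Closed curves are homogeneous, so surfaces are the first real case. There the term of order $t$ in (2) vanishes. On a hyperbolic surface every term is a universal multiple of $g$, so no refinement of (2) can answer these questions.

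Earlier work has approached exactness in three ways. Huang [4] studies spaces whose pullback metric is proportional to $g$ for all $t$ at once. Wang and Zhu [5] and Su [6] obtain isometric and conformal embeddings by perturbing the heat kernel map, which then no longer comes from the heat kernel. El Soufi and Ilias [7] characterize the critical metrics of the heat trace, a condition that on surfaces is equivalent to isotropy, and give homogeneous examples. Related extremal problems are treated by Montgomery [8] for flat tori and by Petrides [9] for finitely many eigenvalues. To our knowledge, neither a classification at a single time nor an isotropic example of genus at least two was known.

We give the classification for small $t$, and the answer comes from systolic geometry. Bavard [10], Schmutz Schaller [11] and Akrout [12] developed a Morse theory for the systole on moduli space, whose critical points are called eutactic. We show that each eutactic surface has a unique nearby metric with an isotropic HGRF, and that there are no others of bounded geometry. We then find the sharp obstruction to being intrinsic.

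Two ideas in the proof have precedents. Correcting a solution that is accurate to all orders resembles Donaldson's construction of balanced metrics [13]. Our finite-dimensional step is close to Chen's analysis of exponentially weighted sums of geodesic lengths [14].

## 2. HEAT KERNEL

In this section, we collect known facts and then study how the heat kernel depends on the metric.

Throughout, $\mathcal M$ is a closed connected oriented surface of genus $h$. Metrics have area $4\pi$, $1$ or $4\pi(h-1)$ according as $h=0$, $h=1$ or $h\ge2$. Constant curvature thus means $K=\kappa=1,0,-1$. Compactness of a set of metrics refers to the $C^\infty$ topology. Constants $c,C$ are uniform on compact sets for small $t$, and may depend on the norm used. We write $O(t^\infty)$ for a quantity that is $O(t^J)$ for every $J$.

### 2.1. Local and Global Terms

Let $\Delta\varphi_n=-\lambda_n\varphi_n$ be an orthonormal eigenbasis, and let $p_t(x,y)$ be the heat kernel. Put

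$$P=p_t(x,x),\quad Q=-\partial_tP,\quad Z=\sum e^{-\lambda_nt},\quad G=\sum e^{-\lambda_nt}\,d\varphi_n\otimes d\varphi_n .$$

The parametrix construction [15, 16] bounds every derivative of $G$ by a power of $1/t$, and gives

$$P\sim\frac1{4\pi t}\Big(1+\frac t3K+\frac{t^2}{15}(K^2+\Delta K)+\cdots\Big). \tag{3}$$

The coefficients are universal polynomials in $K$ and its covariant derivatives. The expansion is uniform on compact sets. It can be differentiated in $x$, in $t$, and along smooth families of metrics.

In constant curvature the parametrix depends only on $r=\operatorname{dist}(x,y)$:

$$p_s=\chi(r)\,\mathcal N_s(r)\,U(s,r^2)+e_s,\qquad \mathcal N_s=(4\pi s)^{-1}e^{-r^2/4s}. \tag{4}$$

Here $\chi$ is a cutoff of small support, equal to one near zero, and $U$ is smooth with $U(0,0)=1$. The remainder $e_s(x,y)$ is $O(s^\infty)$ with all derivatives.

For a hyperbolic metric [17], $p_t$ is the sum over the deck group of

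$$p^{\mathbb H}_t(r)=\frac{\sqrt2\,e^{-t/4}}{(4\pi t)^{3/2}}\int_r^\infty\frac{s\,e^{-s^2/4t}\,ds}{\sqrt{\cosh s-\cosh r}} .$$

Write $P=p_t^{\mathbb H}(0)+A_t(x)$. Let $D(x)$ be the length of the shortest noncontractible loop at $x$, and let $\ell=\min D$ be the systole. At most $Ce^R$ orbit points lie within distance $R$ of a given one. Differentiating the integral, after substituting $s=r+w^2$, therefore gives

$$0\le A_t\le Ct^2\partial_tA_t,\qquad c\,e^{-D^2/4t}\le\partial_tA_t\le Ct^{-4}e^{-D^2/4t}, \tag{5}$$

$$\|\partial_tA_t\|_{C^k}+\|G-c_tg\|_{C^0}\le Ct^{-C}e^{-\ell^2/4t},\qquad c_t\sim(8\pi t^2)^{-1}. \tag{6}$$

Selberg's trace formula, summed over unoriented primitive closed geodesics $\gamma$ of lengths $\ell_\gamma$, is

$$Z=4\pi(h-1)p^{\mathbb H}_t(0)+\frac{e^{-t/4}}{\sqrt{4\pi t}}\sum_\gamma\sum_{j\ge1}\frac{\ell_\gamma\,e^{-j^2\ell_\gamma^2/4t}}{\sinh(j\ell_\gamma/2)} . \tag{7}$$

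For a flat torus it is replaced by Poisson's formula $Z=(4\pi t)^{-1}\sum_ve^{-|v|^2/4t}$, summed over the lattice.

We also use *interpolation* in the following form. Suppose functions on $\mathcal M$, or on a ball, are uniformly $O(e^{-\alpha/t})$, and each of their $C^k$ norms is bounded by a power of $1/t$. Then they are $O(e^{-\alpha't^{-1}})$ in every $C^k$, for every $\alpha'<\alpha$.

### 2.2. Perturbing the Metric

Fix a reference metric $\hat g$ and an even integer $k\ge2$. For a field $B$ of symmetric endomorphisms and a function $u$, put

$$\rho=1+u,\qquad \mathcal D=\operatorname{div}((I+B)\nabla\,\cdot\,).$$

Let $P(B,u)$, $Q(B,u)$ and $Z(B,u)$ belong to the operator $\mathcal L=\rho^{-1}\mathcal D$ on $L^2(\rho\,d\mathrm{vol})$. This covers every metric $(1+u)\hat g'$ such that $\hat g'$ has the area form of $\hat g$.

**Proposition 1.** *The maps $P,Q$, with values in $H^{k+2}$, and the function $Z$ extend holomorphically to a ball of fixed radius about zero in the complexification of $H^{k+1}\times H^k$. They are bounded there by $Ct^{-N}$, where $N=N(k)$.*

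*Proof:* By a Neumann series, $\rho-\mathcal D:H^{j+2}\to H^j$ is uniformly invertible for $j=0,2,\dots,k$. With $m=k/2+1$, the operator

$$V=\big((\rho-\mathcal D)^{-1}\rho\big)^m:L^2\to H^{k+2}$$

is therefore bounded and holomorphic in $(B,u)$. On the contour $z=1+re^{\pm3\pi i/4}$, $r\geq 0$, the Lax–Milgram lemma gives $\|(z\rho-\mathcal D)^{-1}\|_{L^2\to L^2}\le C/|z|$. Hence

$$E=\frac1{2\pi i}\int(1-z)^{3m}e^{zt}(z\rho-\mathcal D)^{-1}dz$$

and $\partial_tE$ are holomorphic, with operator norms at most $Ct^{-N}$ on $L^2$.

For real coefficients, $V=(1-\mathcal L)^{-m}$ and $V^{\top}=\rho V\rho^{-1}$. So $V(VE)V^\top=e^{t\mathcal L}\rho^{-1}$, whose kernel with respect to $d\mathrm{vol}$ is $p_t$.

The inclusion $H^{k+2}\subset L^2$ is trace class, so $VE$ is trace class on $L^2$. If $VE=\sum s_i\,f_i\otimes f_i'$ is a singular value decomposition, the diagonal of the kernel is $\sum s_i(Vf_i)(Vf_i')$. Since $H^{k+2}$ is an algebra, this is a bounded multilinear function of $(V,VE,V)$ with values in $H^{k+2}$. This proves the claim for $P$. For $Q$, replace $E$ by $-\partial_tE$. Finally, $Z=\int P\rho\,d\mathrm{vol}$. ∎

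Now let $\hat g$ have constant curvature. Let $L_P$ and $L_Q$ be the derivatives of $P$ and $Q$ in $u$ at $(0,0)$. Let $\Pi$ be the orthogonal projection that removes constants and, if $h=0$, also removes the spherical harmonics of degree one.

**Proposition 2.** *As operators $H^k\to H^{k+2}$,*

$$L_P=m_P(-\Delta)+O(t^\infty),\qquad L_Q=m_Q(-\Delta)+O(t^\infty),$$

*for multipliers $m_P,m_Q$ depending on $t$. At eigenvalues $\lambda$ in any bounded range,*

$$m_P=\frac{\lambda-2\kappa}{24\pi}+O(t),\qquad m_Q=\frac{(\lambda-2\kappa)^2}{120\pi}+O(t). \tag{8}$$

*Moreover, $\Pi L_Q:\Pi H^k\to\Pi H^{k+2}$ has a uniformly bounded inverse.*

*Proof:* The Laplace transform of the heat kernel is the kernel of $(z\rho-\Delta)^{-1}$. Its derivative in the direction $u$ is $-z(z-\Delta)^{-1}u(z-\Delta)^{-1}$. Thus $L_P=-\partial_tT$ and $L_Q=\partial_t^2T$, where $T$ has kernel

$$t\int_0^1p_s(x,y)\,p_{s'}(x,y)\,d\theta,\qquad s=\theta t,\quad s'=(1-\theta)t .$$

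*Removing the remainders.* Replace both heat kernels by their radial parts in (4). By symmetry, it suffices to bound the error for $\theta\le1/2$. There it equals $p_se_{s'}+e_s(p_{s'}-e_{s'})$, and the second summand is $O(t^\infty)$ with all derivatives in $x,y,t$.

In the first summand, expand $e_{s'}=\sum e_{ij}(\theta)\varphi_i(x)\varphi_j(y)$. The coefficients are $O(t^\infty)$ and decay rapidly in $i,j$. The resulting operator and its $t\partial_t$ derivatives are sums of terms

$$\varphi_i\circ\int_0^{1/2}e_{ij}(\theta)\,(s\Delta)^le^{s\Delta}\,d\theta\circ\varphi_j ,$$

with coefficients of the same kind. The middle factor has multiplier at most $C\sup|e_{ij}|/(1+t\lambda)$. Multiplication by $\varphi_i$ has norm polynomial in $\lambda_i$. So the error and its time derivatives are $O(t^\infty)$ from $H^k$ to $H^{k+2}$.

*The multipliers.* Put $\sigma=\theta(1-\theta)t$, so that $4\pi t\,\mathcal N_s\mathcal N_{s'}=\mathcal N_\sigma$. The function

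$$W=\chi^2U(s,r^2)U(s',r^2)-\chi U(\sigma,r^2)$$

is smooth in $(\theta,t,r^2)$ and vanishes at $t=r=0$. Up to errors as above, $4\pi T$ is the sum of $\int_0^1e^{\sigma\Delta}d\theta$ and the operator with radial kernel $\int_0^1\mathcal N_\sigma W\,d\theta$.

A radial kernel $\beta$ of small support multiplies each $\lambda$-eigenfunction by $\int\beta\,\omega_\lambda\,d\mathrm{vol}$. Here $\omega_\lambda$ is the radial solution of $\Delta\omega=-\lambda\omega$ with $\omega(0)=1$, as one sees by averaging over circles. This defines $m_P$ and $m_Q$. In the direction of a $\lambda$-eigenfunction $u$, the curvature varies by $\frac12(\lambda-2\kappa)u$. Differentiating (3) now gives (8).

*Invertibility.* We have $4\pi t^2m_Q(\lambda)=M(t\lambda)+R(\lambda)$, where

$$M(z)=\int_0^1\big(\theta(1-\theta)z\big)^2e^{-\theta(1-\theta)z}d\theta\ge\frac{cz^2}{(1+z)^3},$$

$$R(\lambda)=\int_0^1\!\!\int\beta_\theta\,\omega_\lambda\,d\mathrm{vol}\,d\theta,\qquad \beta_\theta=t^2\partial_t^2(\mathcal N_\sigma W).$$

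Each term of $\beta_\theta$ is a product of $\mathcal N_\sigma$, a polynomial in $r^2/\sigma$, and a smooth function of $(\theta,t,r^2)$ vanishing at $t=r=0$. Hence

$$\|\beta_\theta\|_{L^1}+\sigma^2\|\Delta^2\beta_\theta\|_{L^1}\le Ct,\qquad\|r^2\beta_\theta\|_{L^1}\le Ct^2 .$$

On the support of $\chi$, the quantity $(\omega_\lambda')^2+\lambda\omega_\lambda^2$ is nonincreasing in $r$. So $|\omega_\lambda|\le1$, and the equation gives $|1-\omega_\lambda|\le C\lambda r^2$. Also $R(0)=O(t^2)$ by (8). These facts and Green's formula yield

$$|R(\lambda)|\le Ct\int_0^1\frac{d\theta}{(1+\sigma\lambda)^2}\le\frac{Ct}{1+t\lambda},\qquad |R(\lambda)|\le Ct^2(1+\lambda).$$

Use the first bound when $t\lambda\ge1$ and the second otherwise. For a large fixed $\Lambda$ and small $t$, we get $|R(\lambda)|\le\frac12M(t\lambda)$ for all $\lambda\ge\Lambda$. The eigenvalues below $\Lambda$ are covered by (8). Thus $m_Q(\lambda)\ge c/(1+\lambda)$ on the range of $\Pi$, and a Neumann series finishes the proof. ∎

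**Corollary 1.** *For small $t$ and $\|B\|_{H^{k+1}}<t^{2N+2}$, the equation $\Pi Q(B,u)=0$ has exactly one solution in the ball $\{u\in\Pi H^k:\|u\|_{H^k}\le t^{N+1}\}$. The solution is holomorphic in $B$, and real for real $B$. Every $u$ in this ball satisfies*

$$\|u\|_{H^k}\le C\|\Pi Q(0,u)-\Pi Q(0,0)\|_{H^{k+2}} . \tag{9}$$

*Proof:* Consider the map $u\mapsto u-(\Pi L_Q)^{-1}\Pi Q(B,u)$. By Cauchy's estimates, its Lipschitz constant on the ball is $O(t)$. It sends zero to a point of norm $O(t^{N+2})$, because $\Pi Q(0,0)=O(t^\infty)$ by (3). The contraction principle gives the solution, and the Lipschitz bound gives (9). ∎

## 3. PULLBACK GEOMETRY

In this section, we state the main theorems. We need one definition from random field theory and one from systolic geometry.

**Definition 1.** *The HGRF of $(\mathcal M,g)$ at time $t$ is the centered Gaussian field $f$ with covariance $p_t$. Its pullback metric is $\mathbb E[df\otimes df]=G$. We call $g$* **$t$-isotropic** *if $G=c(x)g$ for a function $c$, and* **$t$-intrinsic** *if moreover $c$ is constant. The distortion is*

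$$\delta_t(g)=\inf_{c>0}\ \sup_{g(v,v)=1}\big|c^{-1}G(v,v)-1\big| .$$

**Definition 2.** *Let $X$ be a metric of constant curvature, with $h\ge1$. Let $\Sigma$ be the finite set of unoriented free homotopy classes of its shortest noncontractible loops. We call $X$* **eutactic** *if there are weights $w_\gamma>0$ with*

$$\sum_{\gamma\in\Sigma}w_\gamma\,d\ell_\gamma=0\quad\text{at }X,$$

*where $\ell_\gamma$ is the geodesic length function on Teichmüller space. The round sphere counts as eutactic.*

For $h\ge2$, these are exactly the critical points of the systole, regarded as a topological Morse function [12]. Each genus has finitely many up to isometry [11, 12].

**Theorem 1.** *(i) For each eutactic $X$ and every sufficiently small $t$, there is a smooth $t$-isotropic metric $g_{X,t}$, with $g_{X,t}=X+O(t)$ in every $C^k$.*

*(ii) For each compact set $\mathcal K$ of metrics, there is $t_0>0$ with the following property. If $g\in\mathcal K$ is $t$-isotropic for a single $t<t_0$, then $g$ is isometric to $g_{X,t}$ for some eutactic $X$.*

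**Theorem 2.** *Let $h\ge2$, and let $\mathcal K$ be a nonempty compact set of metrics. Let $L$ be the largest systole of a hyperbolic metric in $\mathcal K$, with $L=0$ if there is none. Then*

$$\lim_{t\to0}\Big(-4t\log\inf_{g\in\mathcal K}\delta_t(g)\Big)=L^2 .$$

**Corollary 2.** *For each compact $\mathcal K$ and all small $t$, a metric in $\mathcal K$ is $t$-intrinsic if and only if it is a round sphere, a square torus or a hexagonal torus.*

**Remark 1.** By Cheeger–Gromov compactness, the results cover every class defined by bounds on the curvature and all its derivatives, together with a lower bound on the injectivity radius. Within such a class the metric may depend on $t$ arbitrarily. We make no claim about large $t$, or about metrics that degenerate as $t\to0$.

The proofs begin with the following identities; the variational one is due to [7]. A superscript $\circ$ denotes the trace-free part.

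**Proposition 3.** *For every metric and every variation $\dot g$,*

$$\operatorname{tr}G=\tfrac12\Delta P+Q,\qquad\operatorname{div}G^\circ=-\tfrac12\,dQ, \tag{10}$$

$$\dot Z=t\int\Big(\langle G^\circ,\dot g\rangle+\tfrac12Q\operatorname{tr}\dot g\Big)\,d\mathrm{vol}. \tag{11}$$

*In particular, $Q$ is constant on a $t$-isotropic surface. The $t$-isotropic metrics are the critical points of $Z$ at fixed area.*

*Proof:* An eigenfunction satisfies

$$\tfrac12\Delta\varphi^2=|d\varphi|^2-\lambda\varphi^2,\qquad \operatorname{div}(d\varphi\otimes d\varphi)^\circ=-\lambda\varphi\,d\varphi.$$

Summing gives (10). Its Rayleigh quotient varies by

$$-\int\Big(\langle(d\varphi\otimes d\varphi)^\circ,\dot g\rangle+\tfrac\lambda2\varphi^2\operatorname{tr}\dot g\Big)\,d\mathrm{vol}.$$

By Duhamel's formula, $\dot Z$ is the sum of these variations with weights $-te^{-\lambda t}$. ∎

## 4. PROOFS OF THE MAIN THEOREMS

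In this section, we reduce the problem first to nearly constant curvature, and then to a function on Teichmüller space.

Fix a representative $X$ of each isometry class of constant curvature metrics. Choose a smooth family $\hat g_\xi$ of constant curvature metrics with $\hat g_0=X$. Here $\xi$ ranges over a small ball of Weil–Petersson normal coordinates on Teichmüller space. For $h=1$ this space is the hyperbolic plane, and for $h=0$ it is a point. By Moser's theorem, we may give all $\hat g_\xi$ the same area form. We use three standard facts.

**(T1)** If $g_j\to X$ smoothly, then $g_j$ is isometric to $(1+u_j)\hat g_{\xi_j}$, where $\xi_j\to0$, $u_j\to0$ smoothly and $\Pi u_j=u_j$. This is the continuity of uniformization [18]. The mean of $u_j$ vanishes because the areas agree. On the sphere, a Möbius transformation near the identity removes the harmonics of degree one.

**(T2)** Every symmetric two-tensor is the sum of a derivative of $\hat g_\xi$ in $\xi$, a function times $\hat g_\xi$, and a Lie derivative of $\hat g_\xi$ [18].

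**(T3)** Each $\ell_\gamma$ has positive definite Hessian at $\xi=0$. For $h\ge2$ this is Wolpert's theorem [19]. For $h=1$, we have $\ell_\gamma=e^{\mathfrak b/2}$ with $\mathfrak b$ a Busemann function of the hyperbolic plane, and the claim is immediate.

### 4.1. Reduction to Constant Curvature

**Proposition 4.** *Let $t_j\to0$ and $g_j\to X$ smoothly. Suppose that $dQ$, computed for $g_j$ at time $t_j$, is $O(t_j^\infty)$ in every $C^k$. Then $X$ has constant curvature, and the functions $u_j$ in (T1) are $O(t_j^\infty)$ in every $C^k$.*

*Proof:* By (3), $K^2+\Delta K$ is constant on $X$. Following Calabi [20], note that

$$\operatorname{div}(\nabla^2K)^\circ=\tfrac12\,d(\Delta K+K^2)=0 .$$

Pairing with $dK$ and integrating gives $(\nabla^2K)^\circ=0$, so $\nabla K$ is a conformal vector field. The Kazdan–Warner identity [21] states that $\int Y(K)\,d\mathrm{vol}=0$ for every conformal field $Y$. Taking $Y=\nabla K$ shows that $K$ is constant.

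Now drop the index $j$. For the metric $(1+u)\hat g_\xi$, expansion (3) reads

$$Q=\frac1{4\pi t^2}+\sum_{i<J}t^iq_i(u)+O(t^J).$$

The $q_i$ are smooth nonlinear differential operators, and each $q_i(0)$ is constant. In $H^k$ with $k\ge2$,

$$q_0(u)=q_0(0)+\frac{(\Delta+2\kappa)^2u}{120\pi}+O\big(\|u\|^2_{H^{k+4}}\big).$$

The operator $(\Delta+2\kappa)^2$ is invertible on the range of $\Pi$. Since $u\to0$, the quadratic term can be absorbed. For some $k'=k'(k,J)$ we obtain

$$\|u\|_{H^{k+4}}\le Ct\|u\|_{H^{k'}}+Ct^J .$$

So if $u=O(t^{J-1})$ in all norms, then $u=O(t^J)$ in all norms. Induction from $J=1$ completes the proof. ∎

### 4.2. Reduction to Teichmüller Space

Let $h\ge1$, and let $\ell_0$ be the systole of $X$. Let $u_\xi$ be the solution in Corollary 1 with reference metric $\hat g_\xi$, $B=0$ and $k=2$. For $h=1$ it is zero. For $h\ge2$, (6) and (9) give

$$\|u_\xi\|_{H^k}\le Ct^{-C}e^{-\ell(\xi)^2/4t}, \tag{12}$$

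where $\ell(\xi)$ is the systole of $\hat g_\xi$. By uniqueness, (12) holds for each even $k$ once $t$ is small enough. Define

$$g_\xi=(1+u_\xi)\hat g_\xi,\qquad F_t(\xi)=Z(g_\xi).$$

**Proposition 5.** *The metric $g_\xi$ is smooth. It is $t$-isotropic if and only if $dF_t(\xi)=0$. On a fixed ball about $\xi=0$,*

$$\frac{F_t-c_0(t)}{c_1(t)}=\sum_{\gamma\in\Sigma}b(\ell_\gamma)\,e^{-\ell_\gamma^2/4t}+O\big(e^{-(\ell_0^2+\eta)/4t}\big)\quad\text{in }C^2, \tag{13}$$

*where $\eta>0$, $c_1(t)>0$, and $b$ is a smooth positive function.*

*Proof:* By construction, $Q$ is a positive constant for $g_\xi$. With $\rho=1+u_\xi$, the equation $\Delta Q=0$ becomes

$$\rho=\frac{\sum\lambda_ne^{-\lambda_nt}|d\varphi_n|^2_{\hat g_\xi}}{\sum\lambda_n^2e^{-\lambda_nt}\varphi_n^2}.$$

The denominator is positive because $Q$ is. If $\rho\in H^l$ with $l\ge2$, the $H^{l+2}$ norm of $\varphi_n$ grows polynomially in $\lambda_n$, so the right side lies in $H^{l+1}$. Hence $\rho$ is smooth.

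For $\xi'$ near $\xi$, the metric $\hat g_{\xi'}$ corresponds to a coefficient $B(\xi')$ relative to $\hat g_\xi$. By uniqueness, $u_{\xi'}$ is the holomorphic solution of Corollary 1 evaluated at $B(\xi')$. Thus $F_t$ is smooth, and Cauchy's estimates bound each of its derivatives by a power of $1/t$.

Since $Q$ and the area are constant, (11) gives

$$\partial_\xi F_t=t\int\langle G^\circ,\rho\,\partial_\xi\hat g_\xi\rangle\,d\mathrm{vol}_{g_\xi}.$$

By (10), $G^\circ$ is divergence-free. It is therefore orthogonal to Lie derivatives of $g_\xi$, as well as to multiples of $g_\xi$. Multiplying the decomposition (T2) by $\rho$ shows that these tensors and $\rho\,\partial_\xi\hat g_\xi$ span all symmetric two-tensors. So $dF_t=0$ exactly when $G^\circ=0$.

For $h\ge2$, combine (11), Proposition 1, (6), (12) and $\int u_\xi=0$ to get

$$F_t(\xi)-Z(\hat g_\xi)=-t\int u_\xi\,\partial_tA_t+O\big(t^{-N}\|u_\xi\|_{H^2}^2\big)=O\big(t^{-C}e^{-2\ell(\xi)^2/4t}\big).$$

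Choose $\eta$ and the ball so small that $2\ell(\xi)^2$, and all squared lengths in (7) other than those of $\Sigma$, exceed $\ell_0^2+3\eta$. This is possible because the length spectrum is discrete and the $\hat g_\xi$ are bi-Lipschitz close to $X$. The number of closed geodesics grows at most exponentially with length.

Hence (13) holds uniformly, with $2\eta$ in place of $\eta$ and $b(\ell)=\ell/\sinh(\ell/2)$. Interpolation gives the $C^2$ bound. For $h=1$, use Poisson's formula and $b=1$. ∎

### 4.3. The Critical Points

**Proposition 6.** *(i) If $t_j\to0$, $\xi_j\to0$ and $dF_{t_j}(\xi_j)=0$, then $X$ is eutactic and $\xi_j=O(t_j)$.*

*(ii) If $X$ is eutactic, then $F_t$ has a critical point $\xi(t)=O(t)$ for all small $t$. Every sequence as in (i) eventually satisfies $\xi_j=\xi(t_j)$.*

*Proof:* Let $v_\gamma$ and $H_\gamma$ be the gradient and Hessian of $\ell_\gamma$ at zero. By (T3), the functions $\ell_\gamma$ with $\gamma\in\Sigma$ are uniformly convex near zero.

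(i) Drop the index $j$. Let $w_\gamma>0$ be proportional to $-\frac d{d\ell}\big(b(\ell)e^{-\ell^2/4t}\big)$ at $\ell=\ell_\gamma(\xi)$, with $\sum w_\gamma=1$. Since $\xi\to0$, (13) gives

$$\sum w_\gamma\nabla\ell_\gamma(\xi)=O(t^2). \tag{14}$$

Put $y_\gamma=\ell_\gamma(\xi)-\min_{\gamma'\in\Sigma}\ell_{\gamma'}(\xi)$. Then $ce^{-Cy_\gamma/t}\le w_\gamma\le Ce^{-cy_\gamma/t}$. Pass to a subsequence along which $w$ converges and $\Sigma=\Sigma_0\sqcup\Sigma_1$, with $y_\gamma/t$ bounded on $\Sigma_0$ and tending to infinity on $\Sigma_1$. Let $\varepsilon=\sum_{\Sigma_1}w_\gamma$, which tends to zero.

The limit of $w$ is positive on $\Sigma_0$ and lies in the affine space

$$\Big\{w':\ \textstyle\sum w'_\gamma=1,\quad\sum w'_\gamma v_\gamma=0,\quad w'=0\text{ on }\Sigma_1\Big\}.$$

Let $w'$ be the orthogonal projection of $w$ onto this space. Eventually $w'\ge0$, and (14) gives $|w-w'|\le C(|\xi|+\varepsilon+t^2)$.

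Convexity, applied first at zero and then at $\xi$, yields

$$\sum w'_\gamma\big(\ell_\gamma(\xi)-\ell_0\big)\ge0,\qquad\sum w_\gamma\big(\ell_\gamma(\xi)-\ell_0\big)\le Ct^2|\xi|-c|\xi|^2 .$$

Subtract, and use $\sum(w_\gamma-w'_\gamma)=0$ to replace $\ell_\gamma(\xi)-\ell_0$ by $y_\gamma$. Since $y_\gamma=O(t)$ on $\Sigma_0$,

$$c|\xi|^2+\sum_{\Sigma_1}w_\gamma y_\gamma\le Ct\,\big(|\xi|+\varepsilon+t^2\big).$$

The sum on the left is eventually at least $Ct\varepsilon$, so $\xi=O(t)$. Then every $y_\gamma$ is $O(t)$, and $\Sigma_1$ is empty. All limiting weights are positive, so $X$ is eutactic. The argument applies to every subsequence, so $\xi_j=O(t_j)$ along the whole sequence.

(ii) Let $\mathcal E$ be the span of the $v_\gamma$, and let $\pi^\perp$ project onto $\mathcal E^\perp$. Evaluate the gradient of (13) at $\xi=t\zeta$. Multiply it by $-2te^{\ell_0^2/4t}/(\ell_0b(\ell_0))$, and divide its $\mathcal E^\perp$ component by $t$. As $t\to0$, the result converges locally in $C^1$ to

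$$\zeta\mapsto\Big(\sum e^{-\ell_0v_\gamma\cdot\zeta/2}\,v_\gamma,\quad\pi^\perp\sum e^{-\ell_0v_\gamma\cdot\zeta/2}H_\gamma\zeta\Big). \tag{15}$$

The first component depends only on the $\mathcal E$ part of $\zeta$. It is a nonzero multiple of the gradient of $\sum e^{-\ell_0v_\gamma\cdot\zeta/2}$, whose Hessian is positive definite on $\mathcal E$. By eutaxy, each nonzero $\zeta\in\mathcal E$ has $v_\gamma\cdot\zeta<0$ for some $\gamma$. This function is therefore proper on $\mathcal E$ and has exactly one critical point there.

The second component then determines the $\mathcal E^\perp$ part uniquely, since $H_\gamma>0$. So (15) has exactly one zero, at which its Jacobian is block triangular and invertible. By $C^1$ convergence, each sufficiently large fixed ball in $\zeta$ contains exactly one critical point once $t$ is small. Together with (i), this proves (ii). ∎

*Proof of Theorem 1:* For the sphere, take $g_{X,t}=X$. Otherwise take $g_{X,t}=g_{\xi(t)}$. Propositions 5 and 6 and estimate (12) give part (i).

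If (ii) fails, there are counterexamples $g_j\in\mathcal K$ at times $t_j\to0$, and we may assume that they converge. For each of them $Q$ is constant. By Proposition 4 the limit has constant curvature, and after one fixed diffeomorphism it is a chosen representative $X$. Moreover $u_j=O(t_j^\infty)$.

The uniqueness in Corollary 1 now applies. If $h=0$, it gives $u_j=0$, so $g_j$ is round. If $h\ge1$, it gives $u_j=u_{\xi_j}$, so $\xi_j$ is a critical point of $F_{t_j}$. By Proposition 6, $X$ is eutactic and $g_j$ is eventually isometric to $g_{X,t_j}$. Both cases contradict the choice of $g_j$. ∎

### 4.4. The Least Distortion

By (10), an intrinsic metric makes both $P$ and $Q$ constant. We show that one conformal factor cannot cancel the contribution of the shortest geodesics to both.

*Proof of Theorem 2:* The lower limit is at least $L^2$, by (6) if $L>0$ and by $\delta_t\le1$ if $L=0$.

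Suppose the upper limit exceeds $L^2$. Then there are $\eta>0$, $t_j\to0$ and $g_j\to X$ in $\mathcal K$ with

$$\delta_{t_j}(g_j)<e^{-(L^2+2\eta)/4t_j}.$$

Drop the index $j$. By (3) and (10), the corresponding constant $c$ in Definition 1 has order $t^{-2}$. Interpolation shows that $G-cg$ is $O(e^{-(L^2+\eta)/4t})$ in every $C^k$. By (10), so is $dQ$. The same then holds for $dP$, by (10), $\int\Delta P=0$ and elliptic estimates.

Proposition 4 shows that $X$ is hyperbolic and that we may write $g=(1+u)\hat g_\xi$ with $u=O(t^\infty)$. Put $\varepsilon=e^{-\ell(\xi)^2/4t}$. The limit of $\ell(\xi)$ is at most $L$, so

$$\Pi P(0,u)=O(t^\infty)\,\varepsilon,\qquad\Pi Q(0,u)=O(t^\infty)\,\varepsilon. \tag{16}$$

From (6) and (9), we get $\|u\|_{H^2}\le Ct^{-C}\varepsilon$.

Fix $n\ge1$, and let $\psi$ be the $n$th nonconstant normalized eigenfunction of $\hat g_\xi$. Linearize (16) by Propositions 1 and 2, and pair with $\psi$:

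$$\langle A_t,\psi\rangle+m_P\langle u,\psi\rangle=O(t^\infty)\varepsilon,\qquad-\langle\partial_tA_t,\psi\rangle+m_Q\langle u,\psi\rangle=O(t^\infty)\varepsilon .$$

Eliminating $u$ gives

$$m_P\langle\partial_tA_t,\psi\rangle+m_Q\langle A_t,\psi\rangle=O(t^\infty)\,\varepsilon . \tag{17}$$

Let $I=\int\partial_tA_t\,d\mathrm{vol}$, and consider the probability measure $\mu_j=I^{-1}\partial_tA_t\,d\mathrm{vol}$. The function $D$ is 2-Lipschitz. Integrating (5) over a ball of radius $t$ about one of its minimum points gives $I\ge ct^2\varepsilon$. Estimate (5) also gives $\int A_t\le Ct^2I$. By (8) with $\kappa=-1$, we have $m_P\ge c$ and $|m_Q|\le C$. Dividing (17) by $I$ therefore shows that $\int\psi\,d\mu_j\to0$.

Along a subsequence, $\mu_j$ converges weakly to a probability measure $\mu$. By elliptic estimates and a diagonal argument, we may also assume that each eigenfunction converges uniformly. The limits form an eigenbasis of $X$, since the eigenvalues converge with multiplicity. So $\mu$ annihilates every nonconstant eigenfunction of $X$, and is the normalized area measure.

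On the other hand, (5) and $I\ge ct^2\varepsilon$ show that $\mu$ is supported where $D$ is minimal. That set is a finite union of closed geodesics and has zero area. This is a contradiction. ∎

## 5. EXAMPLES

In this section, we spell out the classification and prove Corollary 2.

### 5.1. Sphere and Tori

A flat torus is eutactic when $\sum w_v(v\otimes v)^\circ=0$ for some positive weights on its shortest lattice vectors. There are at most three pairs $\pm v$ of such vectors. One pair cannot satisfy the relation. Two pairs satisfy it only if they are orthogonal, which gives the square torus. Three pairs give the hexagonal torus.

*Proof of Corollary 2:* These two tori and the round sphere are homogeneous, and have a rotation of order at least three about each point. They are thus $t$-intrinsic for every $t$, and uniqueness gives $g_{X,t}=X$. Theorem 1 excludes all other metrics with $h\le1$. For $h\ge2$, Theorem 2 gives $\inf_{\mathcal K}\delta_t>0$ for small $t$. ∎

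### 5.2. Higher Genus

A local maximum of the systole is eutactic [10], so isotropic surfaces exist in every genus. By (12), their curvature is $-1+O(t^{-C}e^{-\ell_0^2/4t})$. It is not exactly constant for small $t$, because (5) shows that $Q$ is then nonconstant for a hyperbolic metric.

Genus two has exactly four eutactic surfaces [11], and hence exactly four families $g_{X,t}$. The largest systole in this genus is $2\operatorname{arccosh}(1+\sqrt2)\approx3.057$, attained by the Bolza surface [22]. Over any compact set containing that surface, the least distortion is $\exp(-(\alpha+o(1))/t)$, with $\alpha=\operatorname{arccosh}^2(1+\sqrt2)\approx2.34$.

Fortier Bourque and Rafi [23] construct superexponentially many local maxima of the systole along suitable sequences of genera, many of them with trivial automorphism group. Each yields an isotropic HGRF. Having no automorphisms is an open condition in moduli space, so exact isotropy occurs on surfaces with no orientation-preserving symmetry.

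## 6. CONCLUSION

In this paper, we have classified the closed oriented surfaces of bounded geometry on which the heat kernel prior is isotropic, or intrinsic, at a small propagation time. The local heat expansion forces nearly constant curvature. Exponentially small contributions of the shortest closed geodesics then select finitely many shapes in each genus, and set the limit on how much any change of metric can reduce the distortion. Large times, degenerating metrics and the corresponding selection among Einstein metrics in higher dimensions are not treated here.
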